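# On the Placement of ε in Adam: Convergence Rates and Minimiser Selection at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** SET-Adam moves the constant ε of Adam inside the square root to narrow the range of the adaptive stepsizes. We prove that this *ε-embedding* can change both the type of convergence and the minimiser that is reached. We consider full-batch training, at a constant learning rate, of a smooth loss whose global minimisers form a nondegenerate manifold. The *edge* is the set of minimisers whose sharpness equals the stability threshold of the optimizer.

For all momentum parameters and almost every learning rate, both placements converge when started close enough to the edge, whatever the number of unstable Hessian eigenvalues. At these learning rates, with ε inside, every trajectory that converges to a point of the manifold does so linearly. This fails for standard Adam. Near an edge point where the top eigenvalue is simple and has nonzero gradient along the manifold, we find an explicit sharp threshold $\epsilon_c$. If $\epsilon<\epsilon_c$, then from an open set of initial points Adam converges exactly to the edge, with loss asymptotic to a constant times $t^{-2}$. From the same points, ε-embedded optimizers with the same stability threshold converge linearly to strictly flatter minimisers.

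For $\beta_1=0$ and small learning rates at a fixed threshold, the obstruction is not merely local. Adam started near any minimiser sharper than the edge cannot cross the edge while it stays over a given compact part of the manifold.

## I. Introduction

Gradient descent (GD) with momentum [2] and Adam [3] are the standard methods for training deep neural networks. For a loss $f:\mathbb R^d\to\mathbb R$, both start from $m_0=v_0=0$ and follow the update expressions

$$
\begin{aligned}
g_t&=\nabla f(\theta_{t-1}),\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
\theta_t&=\theta_{t-1}-\eta\,\frac{m_t/(1-\beta_1^t)}{W\big(v_t/(1-\beta_2^t)\big)},
\end{aligned}\tag{1}
$$

where $\beta_1,\beta_2\in[0,1)$. The entries of $1/W$ are the adaptive stepsizes. GD with momentum has constant $W$, while Adam has $W(v)=\sqrt v+\epsilon$.

Several extensions of Adam narrow the range of these stepsizes. AdaBound [4] clips them. AdaBelief [5] and EAdam [6] add ε to the second momentum. Zhang [1] isolated this device as ε-embedding, which gives the method Adam$^\star$, and combined it with two layerwise operations in SET-Adam:

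$$
[\textbf{Adam}^\star]\ \ W(v)=\sqrt{v+\epsilon},\qquad
[\textbf{SET-Adam}]\ \ W(v)_l=\sqrt{\gamma_lv_l+\epsilon}-\tau\min_i\sqrt{\gamma_lv_l[i]+\epsilon}.
$$

Here $l$ indexes the layers, $\gamma_l\in[0,1]$ is the squared cosine of the angle between $v_l$ and the all-one vector, and $0\le\tau<1$. In the experiments of [1], SET-Adam outperforms Adam even when the ε of Adam is tuned. The convex bound in [1] assumes monotone denominators and does not distinguish the two placements. This leaves a basic question: does embedding ε change how the optimizer converges and what it converges to, or does it only reparametrise ε?

Linearisation cannot answer it. At a minimiser, both placements linearise to GD with momentum, which is stable when the *sharpness*, the top Hessian eigenvalue, is below a threshold $\Lambda$. Bock and Weiß proved local linear convergence of Adam at strict minimisers below this threshold [7], and they also exhibited limit cycles [8]. Cattaneo et al. [9] derived finite-horizon modified equations for both placements.

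Full-batch training, however, typically runs at the edge of stability [10], [11]. Damian et al. [12] explained how oscillations along one unstable eigenvector lower the sharpness through the third derivative of the loss. Central flows [13] and rod flows [14] model this regime for adaptive methods, and Fong and Yang [15] analyse the oscillation of Adam rigorously on quadratic models. Arora et al. [16] derived a sharpness-reducing flow for normalised GD. Convergence of plain GD from the unstable regime has been proved for small models [17], [18].

The closest work to ours is that of MacDonald et al. [19], on GD for least squares with a manifold of minimisers of codimension one. They obtain linear convergence below a critical learning rate and a power law at that single value. We use the self-stabilisation mechanism of [12], coordinates along the manifold as in [16], [19], and an almost conserved quantity in the spirit of [12], [18].

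We make four contributions.

(a) We prove that Adam, Adam$^\star$, SET-Adam and GD with momentum converge from a whole neighbourhood of the edge, for almost every learning rate (Theorem 1). The codimension and the number of unstable eigenvalues are arbitrary. We know of no earlier result of this generality, even for GD.

(b) We prove that, for almost every learning rate, an ε-embedded optimizer that converges to a nondegenerate minimiser converges linearly (Theorem 2). The initial point is unrestricted.

(c) Near a generic edge point, we find the value $\epsilon_c$ below which Adam loses this property (Theorem 3). On an open set of initial points it then stops exactly on the edge, with loss of order $t^{-2}$. The embedded optimizers pass through to flatter minimisers.

(d) For $\beta_1=0$ and small learning rates, we prove that the edge is a barrier for Adam on compact parts of the manifold, however sharp the minimiser near which it starts (Theorem 4).

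These results concern training loss and sharpness. We make no claim about test error or minibatch noise.

**Notations:** Squares, roots, quotients, absolute values $|a|$ and products $a\odot b$ of vectors are elementwise. The $l_2$ and $l_3$ norms are $\|\cdot\|$ and $\|\cdot\|_3$, and $P_S$ is the orthogonal projection onto a subspace $S$. Positive constants $c,C$ may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. A trajectory converges *linearly* if $\|\theta_t-\theta_\infty\|=O(e^{-ct})$, where the constants may depend on the trajectory.

## II. Analysis of the Two Placements of ε

We first fix the setting and describe the mechanism. We then state the theorems, whose proofs are in the appendices.

### A. Optimizers and minimisers

Let $f\ge0$ be $C^\infty$. Let $\Gamma$ be the set of *nondegenerate minimisers*. These are the zeros of $f$ near which $\{f=0\}$ is a smooth manifold whose tangent spaces are the kernels of $\nabla^2f$. We write $\pi$ for the nearest-point projection onto $\Gamma$, which is smooth near $\Gamma$, and $\lambda(p)$ for the top eigenvalue of $\nabla^2f(p)$.

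We call an optimizer of the form (1) *embedded* if, for some $w_0>0$,

$$W(v)=w_0\mathbf 1+O(\|v\|)\quad\text{as }v\to0.$$

This class contains GD with momentum, Adam$^\star$ with $w_0=\sqrt\epsilon$, and SET-Adam with $w_0=(1-\tau)\sqrt\epsilon$. It does not contain Adam, for which we put $w_0=\epsilon$. Embedding thus confines the stepsizes to a range around $1/w_0$ whose width is quadratic in the gradients rather than linear.

In all cases, define

$$h=\frac{\eta}{w_0},\qquad \Lambda=\frac{2(1+\beta_1)}{(1-\beta_1)h}.\tag{2}$$

The *edge* is the set $\{p\in\Gamma:\lambda(p)=\Lambda\}$.

At a point $p\in\Gamma$, put $H=\nabla^2f(p)$, $T=\ker H$, $E=\ker(H-\Lambda I)$ and $M=\nabla^3f(p)$. We view $M[a,b,c]$ as a number and $M[a,b]$ as a vector. We call $p$ *regular* if some $\zeta\in T$ satisfies

$$M[\zeta,a,a]\ge\|a\|^2\quad\text{for all }a\in E.\tag{3}$$

In words, moving along $-\zeta$ lowers all eigenvalues that equal $\Lambda$. The condition is vacuous when $E=\{0\}$.

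**Lemma 1.** *For almost every $\Lambda$, and hence for almost every $\eta$, all points of $\Gamma$ are regular.*

*Proof.* Suppose $p$ is not regular. The forms $M[\zeta,\cdot,\cdot]$ on $E$, with $\zeta\in T$, make up a subspace that misses the positive definite cone. By separation, this subspace is orthogonal to some $XX^\top$, where $X\in\mathbb R^{d\times d}$ has columns in $E$ and $\|X\|_F=1$. Since $HX=\Lambda X$, the pair $(p,X)$ is a critical point of $\operatorname{tr}(X^\top\nabla^2f(p)X)$ on $\Gamma\times\{\|X\|_F=1\}$. Its critical value is $\Lambda$. By Sard's theorem, the critical values have measure zero. ∎

### B. Motivation from a damped oscillator

This subsection is informal. Suppose the top eigenvalue is simple, with unit eigenvector $u$. Define

$$G=\|P_TM[u,u]\|,\qquad K=\begin{cases}\Lambda^2\|u\|_3^3/\epsilon&\text{for Adam},\\ 0&\text{for an embedded optimizer}.\end{cases}\tag{4}$$

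The number $G$ is the length of the gradient of $\lambda$ along $\Gamma$. Near the edge, the iterates oscillate along $u$ with some amplitude $A$. To leading order, $A$ and the excess sharpness $s=\lambda-\Lambda$ satisfy

$$\dot A=hA(s-KA),\qquad \dot s=-\tfrac h2G^2A^2 .$$

On a clock running at speed $hA$, this becomes $s''+Ks'+\frac12G^2s=0$.

An embedded optimizer has no friction, so $s$ swings through zero into the stable region. In Adam, the kink of $\sqrt v$ at zero supplies friction. When $K>\sqrt2G$ the oscillator is overdamped, and $s$ can approach zero without changing sign.

### C. Convergence analysis near the edge

**Theorem 1.** *Consider Adam or an embedded optimizer, with any $\beta_1,\beta_2\in[0,1)$. Let $p$ be a regular point of the edge. There are $\delta,C>0$ such that, whenever $\|\theta_0-p\|<\delta$, the iterates converge to a point of $\Gamma$ and*

$$\sup_t\|\theta_t-p\|\le C\|\theta_0-p\|,\qquad \sum_{t\ge0}f(\theta_t)\le C\|\theta_0-p\|.$$

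*Proof.* See Appendix B. ∎

**Remark 1.** By (3), every neighbourhood of $p$ contains minimisers with $\dim E$ eigenvalues above $\Lambda$. The theorem therefore covers starts at which any number of modes are linearly unstable.

### D. ε-embedding for linear convergence

**Theorem 2.** *Consider an embedded optimizer, with any $\beta_1,\beta_2\in[0,1)$ and any initial point. If the iterates converge to a regular point of $\Gamma$, they converge linearly. In particular, for almost every $\eta$, every trajectory that converges to a point of $\Gamma$ converges linearly.*

*Proof.* See Appendix C. ∎

**Remark 2.** The limit is not assumed to be strictly stable. The restriction to regular points cannot simply be dropped, as the critical case of [19] shows.

### E. A sharp threshold for slow convergence of Adam

Let $p$ be an edge point at which the top eigenvalue is simple and $G>0$. Such a point is regular. Define

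$$\epsilon_c=\frac{\Lambda^2\|u\|_3^3}{\sqrt2\,G}.$$

Fix any $\omega\in(0,1)$. Writing $x=\theta-\pi(\theta)$, let

$$U=\big\{\theta:\ \|\theta-p\|<\delta,\quad |\langle x,u\rangle|>\omega\|x\|,\quad \lambda(\pi(\theta))-\Lambda>C_0\|x\|\big\}.$$

This is a nonempty open set on the sharp side of the edge.

**Theorem 3.** *Let $p$ be as above and let $\beta_1,\beta_2\in[0,1)$. The following statements hold when $C_0$ is large enough and $\delta$ is small enough.*

*(i) Consider Adam with $\epsilon<\epsilon_c$. For every $\theta_0\in U$, the iterates converge to a point $\theta_\infty\in\Gamma$, and*

$$\lambda(\theta_\infty)=\Lambda,\qquad \lim_{t\to\infty}t^2f(\theta_t)=\frac{2\Lambda}{h^2\big(K-\sqrt{K^2-2G^2}\big)^2},\tag{5}$$

*where $K$ and $G$ are evaluated at $\theta_\infty$.*

*(ii) Consider Adam with $\epsilon>\epsilon_c$, or any embedded optimizer. Every trajectory with $\|\theta_0-p\|<\delta$ converges linearly. Moreover, there is $c>0$ such that, for every $\theta_0\in U$,*

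$$\lambda(\theta_\infty)\le\Lambda-c\big(\lambda(\pi(\theta_0))-\Lambda\big)<\Lambda .$$

*Proof.* See Appendix D. ∎

**Remark 3.** After shrinking $U$, the same set serves for Adam, Adam$^\star$ and SET-Adam with a common $\Lambda$. The hypotheses of (i) also persist when $\eta$ changes slightly and $p$ moves with the edge. Adam therefore converges slowly on an interval of learning rates, which Theorem 2 excludes for embedded optimizers.

### F. The edge as a barrier for Adam

The neighbourhoods above depend on the hyperparameters. The next result is uniform for small $\eta$ at a fixed $\Lambda$. It requires neither regularity nor a simple eigenvalue, and the start may be far from the edge.

**Theorem 4.** *Fix $\Lambda>0$ and $\beta_2\in[0,1)$. Consider Adam with $\beta_1=0$ and $\epsilon=\eta\Lambda/2$, in accordance with (2). Let $\mathcal K\subset\Gamma$ be compact, and let $p_0\in\mathcal K$ satisfy $\lambda(p_0)>\Lambda$. There are $\delta,\eta_0,c>0$ such that, for all $\eta\le\eta_0$ and $\|\theta_0-p_0\|<\delta$,*

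$$\lambda(\pi(\theta_t))\ge\Lambda+\frac{c}{1+\eta t}$$

*for as long as the projections $\pi(\theta_t)$ remain in $\mathcal K$.*

*Proof.* See Appendix E. ∎

**Remark 4.** Theorem 4 does not assert convergence. Suppose that the projections stay in $\mathcal K$ and the iterates do converge. Then the limit is either linearly unstable or on the edge. In the second case $\|\theta_t-\theta_\infty\|\ge c'/(1+\eta t)$, because $\lambda\circ\pi$ is Lipschitz.

## III. Examples

### A. On training over-parameterised networks

Let $f(\theta)=\frac12\|\Phi(\theta)-y\|^2$, where $\Phi$ lists the outputs of a smooth network on the training set. Every interpolating point at which $D\Phi$ has full row rank belongs to $\Gamma$. Hence, for almost every learning rate, full-batch Adam$^\star$ and SET-Adam can converge to such a point only linearly.

Stepsizes close to $1/w_0$ do occur in practice. In the VGG11 run of [1] with $\epsilon=10^{-5}$ and $\tau=0$, ten of the eleven layerwise average stepsizes end near 320, while $1/\sqrt\epsilon\approx316$.

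### B. On training a two-parameter linear network

Let $f(\theta_1,\theta_2)=\frac12(\theta_1\theta_2-1)^2$. On $\Gamma$ we have $\lambda=\theta_1^2+\theta_2^2\ge2$, $u=(\theta_2,\theta_1)/\sqrt\lambda$ and $G=2|\theta_1^2-\theta_2^2|/\sqrt\lambda$. For every $\Lambda>2$, each edge point satisfies

$$\epsilon_c=\frac{\Lambda\,(|\theta_1|^3+|\theta_2|^3)}{2\sqrt2\,|\theta_1^2-\theta_2^2|}>\frac1{\sqrt2}.$$

Take any $\epsilon\le0.7$ and any learning rate for which a strictly stable minimiser exists. Adam then has an open set of initial points with loss of order $t^{-2}$. At the same $\Lambda$, no trajectory of Adam$^\star$ or SET-Adam converges to a minimiser sublinearly.

## IV. Conclusions

Embedding ε is more than a reparametrisation. With ε outside the square root, the stepsizes react to small oscillations at first order. This reaction can hold Adam on the edge of stability and reduce its convergence to a power law. With ε inside, the reaction is of second order, and convergence to a nondegenerate minimiser is linear for almost every learning rate. Extending Theorem 4 to $\beta_1>0$, and the whole analysis to stochastic gradients, remains open.

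## Appendix A: Local Form of the Update Expressions

Fix a base point $p\in\Gamma$ and write $\beta=\beta_1$. Put $\kappa=1/\epsilon$ for Adam and $\kappa=0$ for an embedded optimizer. In Appendices A–D, constants may depend on $f$, $p$ and the hyperparameters.

In the next lemma, $q$ is the position along $\Gamma$, $a$ is the critical oscillation, and $D$ measures the rest of the state.

**Lemma 2.** *There are $\nu\in(0,1)$ and functions $q\in T$, $a\in E$, $D^\pm\ge0$ of the state $(\theta,m,v)$ near $(p,0,0)$ with the following properties. Put*

$$A=\|a\|,\quad D=D^-+D^+,\quad Y=A+D,\quad \rho=\|q\|+Y,\quad J_t=Y_t(\rho_t+\nu^t).$$

*Then $D^+=0$ if $\lambda(p)\le\Lambda$, and*

$$Y\asymp\operatorname{dist}(\theta,\Gamma)+\|m\|+\|\sqrt v\|,\qquad \rho\asymp\|\theta-p\|+\|m\|+\|\sqrt v\|.$$

*Whenever $\rho_t$ is small enough, we have $Y_{t+1}\le CY_t$, $\rho_{t+1}\le C\rho_t$ and*

$$\|a_{t+1}+a_t\|\le CJ_t,\qquad \|q_{t+1}-q_t\|\le CY_t(Y_t+\nu^t),\tag{6}$$

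$$D^-_{t+1}\le\nu D^-_t+CD_t^++CJ_t,\qquad D_t^+\le\nu D_{t+1}^++CJ_t,\tag{7}$$

$$q_{t+2}=q_t-hP_TM[a_t,a_t]+O\big(Y_tD_t+Y_t^2\rho_t+Y_t\nu^t\big),\tag{8}$$

$$a_{t+2}=a_t+2hP_E\big(M[q_t,a_t]-\kappa\Lambda^2a_t\odot|a_t|\big)+O\big(D_t\rho_t+Y_t\rho_t^2+Y_t\nu^t\big).\tag{9}$$

*Proof.* **Step 1: coordinates.** Let $F(\theta,m)=(\theta-hm',m')$, where $m'=\beta m+(1-\beta)\nabla f(\theta)$. This is the map of GD with momentum. Put $b=h\beta/(1-\beta)$ and $z=\theta-bm$. Then $F$ changes $z$ by $-h\nabla f(\theta)$. We use the smooth chart

$$q=P_T(\pi(z)-p),\qquad y=\big((I-P_T)(z-\pi(z)),\,m\big).$$

The set $\{y=0\}$ is $\Gamma\times\{0\}$, and $F$ fixes it pointwise. Since $D\pi\,\nabla^2f=0$ on $\Gamma$, the map $F$ changes $q$ by $O(\|y\|^2)$. Its derivative at the origin is therefore block diagonal, of the form $I\oplus L$.

The tangential part of $m$ gives $L$ the eigenvalue $\beta$. Each positive eigenvalue $\mu$ of $H$ contributes the two roots of

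$$X^2-\big(1+\beta-h(1-\beta)\mu\big)X+\beta .$$

For $\mu<\Lambda$, both roots lie in the open unit disc. For $\mu=\Lambda$, they are $-1$ and $-\beta$. For $\mu>\Lambda$, one is below $-1$ and the other lies in $(-1,0]$.

The eigenspace for $-1$ consists of the perturbations $(\theta-p,m)=(a,-2a/h)$ with $a\in E$, and we identify it with $E$. Split $y=(a,y^-,y^+)$ into this part, the stable part and the unstable part. Choose norms in which $L$ contracts $y^-$ and $L^{-1}$ contracts $y^+$. Taylor expansion gives

$$\theta-\pi(z)\approx a,\qquad \nabla f(\theta)\approx\Lambda a,\qquad hm'\approx2a,\tag{10}$$

each with error $O\big(\|y^-\|+\|y^+\|+\|y\|(\|y\|+\|q\|)\big)$.

Define $D^+=\|y^+\|$ and $D^-=\|y^-\|+c_0\big\|\sqrt v-\Lambda|a|\big\|$, where $c_0>0$ is chosen in Step 3. The stated equivalences for $Y$ and $\rho$ follow.

**Step 2: two steps of $F$.** The linear parts of $q$ and $a$ are

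$$\bar q=P_T(\theta-p-bm),\qquad \bar a=P_E\Big(\tfrac{1+\beta}{1-\beta}(\theta-p)+bm\Big).\tag{11}$$

Write $\nabla f(\theta)=H(\theta-p)+n$. Direct substitution shows that $F$ sends $\bar q$ to $\bar q-hP_Tn$ and $\bar a$ to $-\bar a-hP_En$.

Start from a point with $y^\pm=0$. To first order, the two successive values of $\theta-p$ are $q+a$ and $q-a$. Thus $n=\frac12M[q\pm a,q\pm a]$ to second order. Over two steps, the quadratic parts of the increments of $\bar q$ and $\bar a$ are

$$-hP_T\big(M[a,a]+M[q,q]\big)\qquad\text{and}\qquad 2hP_EM[q,a].$$

The two steps move the state only at second order. The increments of $(q,a)$ and of $(\bar q,\bar a)$ therefore differ only at third order. Taking $a=0$ shows that $P_TM[q,q]=0$.

At general points, the increment of $q$ vanishes to second order on $\{y=0\}$. The increment of $a$ vanishes on that set and has no linear part. Taylor's theorem now gives (8) and (9) for $F$, without the terms in $\kappa$ and $\nu^t$.

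**Step 3: adaptive stepsizes.** One step of (1) is a step of $F$, followed by adding to $\theta$ the vector

$$e_{t+1}=\kappa h\,m_{t+1}\odot\sqrt{v_{t+1}}+O\big(Y_t^3+Y_t\nu^t\big).$$

Here $\nu\ge\max(\beta_1,\beta_2)$ accounts for the bias corrections. In particular $\|e_{t+1}\|\le CY_t(Y_t+\nu^t)$. This yields (6) and $y_{t+1}=Ly_t+O(J_t)$.

Each entry of $\sqrt{v_{t+1}}$ is the length of the corresponding pair $(\sqrt{\beta_2v_t},\sqrt{1-\beta_2}\,g_{t+1})$. The triangle inequality gives

$$\big\|\sqrt{v_{t+1}}-\Lambda|a_t|\big\|\le\sqrt{\beta_2}\,\big\|\sqrt{v_t}-\Lambda|a_t|\big\|+\|g_{t+1}-\Lambda a_t\| .$$

Together with (6) and (10), this proves (7) when $c_0$ is small and $\nu$ is close to one. It also gives $D_{t+1}\le C(D_t+J_t)$, the one-step bounds on $Y$ and $\rho$, and

$$e_{t+1}=2\kappa\Lambda\,a_t\odot|a_t|+O\big(Y_tD_t+Y_t^2\rho_t+Y_t\nu^t\big).$$

By (6), the same formula holds for $-e_{t+2}$.

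By (11) and (2), adding $e$ to $\theta$ changes $(q,a)$ by $(P_Te,\frac{h\Lambda}2P_Ee)+O(\rho\|e\|)$. The next step of $F$ preserves the first component and reverses the second, with an error of the same order. The leading terms of $e_{t+1}$ and $e_{t+2}$ therefore cancel in $q$. In $a$ they add up to $-2h\kappa\Lambda^2P_E(a_t\odot|a_t|)$. This proves (8) and (9). ∎

## Appendix B: Proof of Theorem 1

We first derive three estimates that hold at any regular base point.

Put $V=A^2+2\|q\|^2$. When (8) and (9) are substituted into $V$, the terms $M[q,a,a]$ cancel. Using $\rho YD\le D^2+\rho^2Y^2$, we obtain

$$V_{t+2}-V_t=-4h\kappa\Lambda^2\|a_t\|_3^3+O\big(D_t^2+\rho_t^2(Y_t^2+\nu^t)\big).\tag{12}$$

Let $I=[t_0,t_1]$ be a time interval on which $R=\max_I\rho_t$ is small. Unroll the second recursion in (7) backwards and the first one forwards. Convolution with a geometric sequence is bounded on $l_2$, so

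$$\sum_ID_t^2\le C\Big[(D^-_{t_0})^2+(D^+_{t_1})^2+R^2\sum_I(Y_t^2+\nu^t)\Big].\tag{13}$$

Take the inner product of (8) with the vector $\zeta$ of (3), and sum over $I$. The increments of $q$ telescope, which gives

$$\sum_IA_t^2\le CR+C\sum_IY_tD_t+CR\sum_IY_t^2 .$$

Since $Y^2\le2A^2+2D^2$, Young's inequality and (13) imply, for small $R$,

$$\sum_IY_t^2\le CR.\tag{14}$$

Now let $p$ be on the edge, so that $D^+=0$. Suppose that $R\le\iota$ and $\nu^{t_0}\le\iota$ for a small $\iota>0$. By (13) and (14),

$$\sum_ID_t^2\le C\rho_{t_0}^2+C\iota R^2 .$$

Sum (12) from $t_0$ or from $t_0+1$, and drop its nonpositive term. This gives the same bound for $\max_IV_t$. As $\rho^2\le C(V+D^2)$, we conclude that $R^2\le C\rho_{t_0}^2+C\iota R^2$. Hence $R\le C\rho_{t_0}$ once $\iota$ is fixed small enough.

If $\rho_{t_0}$ is sufficiently small, the bound $\rho_{t+1}\le C\rho_t$ allows us to extend $I$ by one step while keeping $R\le\iota$. By induction,

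$$\sup_{t\ge t_0}\rho_t\le C\rho_{t_0}\tag{15}$$

for every sufficiently large $t_0$ at which $\rho_{t_0}$ is small. The constant does not depend on $t_0$.

The finitely many steps before a fixed such $t_0$ cost only a constant factor. Thus $\sup_t\rho_t\le C\|\theta_0-p\|$. Since $f\le CY^2$, (14) gives the bound on the summed loss and shows that $Y_t\to0$. By (6), $q_t$ has finite total variation. The iterates therefore converge to a point of $\Gamma$. ∎

## Appendix C: Proof of Theorem 2

Take the limit as the base point. Since $g_t\to0$, we have $\rho_t\to0$. By (14), $\sum_tY_t^2<\infty$. For large $t$, define

$$R_t=\sup_{j\ge t}\rho_j,\qquad B_t=\sum_{j\ge t}D_j^2,\qquad o_t=\sum_{j\ge t}(Y_j^2+\nu^j).$$

Then $o_t\to0$.

For an embedded optimizer, the cubic term in (12) is absent. We may therefore sum (12) backwards from $V_\infty=0$. This gives $V_j\le C(B_t+o_tR_t^2)$ for all $j\ge t$. It follows that $R_t^2\le C(B_t+o_tR_t^2)$, and so

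$$R_t^2\le CB_t\quad\text{for all large }t.$$

Letting $t_1\to\infty$ in (13) gives $B_t\le C(D_t^2+o_tR_t^2)$. Combining the two bounds, we find $B_t\le CD_t^2$ for all large $t$. Consequently

$$B_{t+1}=B_t-D_t^2\le(1-1/C)B_t .$$

Hence $B_t$ and $R_t$ decay geometrically. The last statement of the theorem follows from Lemma 1. ∎

The cubic term in (12) is also absent when $E=\{0\}$. The same proof therefore shows that Adam converges linearly whenever its limit lies in $\Gamma$ and $\Lambda$ is not a Hessian eigenvalue there.

## Appendix D: Proof of Theorem 3

By Theorem 1, the limit $\theta_\infty$ exists and the trajectory stays within $C\delta$ of $p$. Below we choose a small $\iota>0$, then a large $t_0$, and finally a small $\delta$.

**Step 1: choice of the base point.** Near $p$, the edge is a smooth hypersurface of $\Gamma$ on which the top eigenvalue stays simple. The constants in Lemma 2 and (15) are therefore uniform over base points on this part of the edge.

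For $t\ge t_0$, let $d_t$ be the distance from $\theta_t$ to the edge plus $\|m_t\|+\|\sqrt{v_t}\|$. Apply (15) from time $t$, with the edge point nearest to $\theta_t$ as the base point. It shows that $\theta_\infty$ lies within $Cd_t$ of that point.

From now on, the base point is the edge point $p^*$ nearest to $\theta_\infty$, and $u,K,G$ refer to $p^*$. The triangle inequality gives $\rho_t\le Cd_t$. Put $s_t=M[q_t,u,u]$, so that

$$\lambda(\pi(z_t))-\Lambda=s_t+O(\|q_t\|^2).$$

Since $G>0$, we have $d_t\le C(|s_t|+Y_t+\|q_t\|^2)$. Absorbing the last term gives

$$\rho_t\le C(|s_t|+Y_t)\qquad(t\ge t_0).\tag{16}$$

**Step 2: the initial steps.** Let $\theta_0\in U$, $x=\theta_0-\pi(\theta_0)$ and $s^\circ=\lambda(\pi(\theta_0))-\Lambda$. By (6) and (7), $Y_{t+1}\le Y_t(1+C\rho_t+C\nu^t)$. For small $\delta$, it follows that

$$Y_{t_0}+\|q_{t_0}-q_0\|\le C\|x\|,\qquad D_{t_0}\le C(t_0\nu^{t_0}+\delta)\|x\|,$$

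with $C$ independent of $t_0$.

To bound $A_{t_0}$ from below, linearise (1) along $u$. Write the displacement as $(-1)^tX_t$, and $h$ times the momentum as $(-1)^{t-1}Z_t$. Normalise so that $X_0=1$ and $Z_0=0$. Then

$$Z_t=2(1+\beta)X_{t-1}-\beta Z_{t-1},\qquad X_t=\frac{Z_t}{1-\beta^t}-X_{t-1}.$$

If $0\le Z_{t-1}\le2X_{t-1}$, then $Z_t\ge2X_{t-1}$ and $X_t\ge Z_t/2\ge X_{t-1}$. By induction and (11), the linearised amplitude is

$$\frac{(1+\beta)X_t-\beta Z_t}{1-\beta}\ge X_t\ge1 .$$

For fixed $t_0$, the linearisation error is $O(\delta\|x\|)$. Hence $A_{t_0}\ge\omega\|x\|/2$ for small $\delta$. Taking $C_0$ large, we obtain

$$A_{t_0}>0,\qquad D_{t_0}\le\iota A_{t_0},\qquad \nu^{t_0}\le\iota,\qquad \sup_{t\ge t_0}\rho_t\le\iota,\tag{17}$$

and also $s_{t_0}\ge s^\circ/2\ge KA_{t_0}$.

**Step 3: reduction to two variables.** This step uses only (16) and (17). Put $\chi_t=D_t/A_t$ and $\nu_1=(1+\nu)/2$. While $\chi_t\le1$, (6) shows that $A_t$ and $A_t+\|q_t\|$ change by factors $1+O(\iota)$ per step. Then (7) gives

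$$\chi_{t+1}\le\nu_1\chi_t+C(\rho_t+\nu^t).\tag{18}$$

So $A_t>0$ and $\chi_t\le1$ for all $t\ge t_0$. Since $\rho_t\asymp A_t+\|q_t\|$ varies slowly, unrolling (18) gives $\chi_t\le C(\rho_t+\iota_t)$, where $\iota_t=\iota\nu_1^{t-t_0}$. Equations (8) and (9) become

$$
\begin{aligned}
A_{t+2}&=A_t\big[1+2h(s_t-KA_t)+O(\rho_t^2+\iota_t)\big],\\
s_{t+2}&=s_t-hG^2A_t^2+O(A_t^2\rho_t+A_t\iota_t).
\end{aligned}\tag{19}
$$

Let $\ell_t=A_t+|s_t|$, which is comparable to $\rho_t$ by (16). Let $\phi_t=\arctan(s_t/A_t)$. From (19),

$$\ell_{t+2}=\ell_t\big[1+O(A_t+\iota_t)\big],\qquad \phi_{t+2}=\phi_t-2hA_t\big[Q(\phi_t)+O(\rho_t)\big]+O(\iota_t),\tag{20}$$

where

$$Q(\phi)=\sin^2\phi-K\sin\phi\cos\phi+\tfrac12G^2\cos^2\phi .$$

We apply (20) along the times $t_0,t_0+2,\dots$

We know that $A_t\to0$ and that $s_t$ has a limit $s_\infty$. This limit satisfies $s_\infty\le0$. Otherwise $\rho_t^2\le C\iota s_\infty$ for large $t$, and (19) would make $A_t$ grow.

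**Step 4: proof of (i).** Here $K^2>2G^2$. The zeros of $Q$ are $\phi_\pm=\arctan\sigma_\pm$, where

$$\sigma_\pm=\tfrac12\big(K\pm\sqrt{K^2-2G^2}\big)>0 .$$

The function $Q$ is negative between its zeros and positive elsewhere on $[-\pi/2,\pi/2]$. By Step 2, $\phi_{t_0}\ge\arctan K>\phi_+$.

Fix a closed interval of positive length inside $(\phi_-,\phi_+)$. On it, the drift in (20) points upwards. Each step has size $O(\iota)$, and the remaining errors sum to $O(\iota)$. For small $\iota$, the angle therefore never falls below this interval. Thus $s_t>0$, which forces $s_\infty=0$. By (16), $\rho_t\to0$. Hence $\theta_\infty=p^*$ lies on the edge.

Since $\ell_t\to0$, the first relation in (20) forces $\sum_tA_t=\infty$. Outside any neighbourhood of $\phi_+$, the angle eventually drifts towards $\phi_+$ by at least $cA_t$ per double step. The steps tend to zero and the other errors are summable. So $\phi_t\to\phi_+$, that is, $s_t/A_t\to\sigma_+$.

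By (6), $A_{t+1}/A_t\to1$, and hence $\iota_t/A_t\to0$. Now (19) gives

$$\frac1{A_{t+2}}-\frac1{A_t}\to2h(K-\sigma_+)=2h\sigma_- .$$

Thus $tA_t\to1/(h\sigma_-)$. By (10) and $\chi_t\to0$, we have $f(\theta_t)\sim\frac\Lambda2A_t^2$. This proves (5).

**Step 5: proof of (ii).** Here $K^2<2G^2$, so $Q\ge c>0$. Since the angle is bounded, (20) gives $\sum_tA_t\le C$. The first relation in (20) then gives $\lim_t\ell_t\ge c\,\ell_{t_0}$. Therefore (17) implies

$$s_\infty\le-c\,\ell_{t_0}<0.\tag{21}$$

For $\theta_0\in U$ we have $\ell_{t_0}\ge s^\circ/2$. By (16), $\lambda(\theta_\infty)-\Lambda=s_\infty+O(s_\infty^2)$. This proves the bound on the sharpness.

It remains to prove linear convergence for every $\theta_0$ near $p$. If $\lambda(\theta_\infty)\ne\Lambda$, then $\Lambda$ is not a Hessian eigenvalue at the limit, and Appendix C applies.

Otherwise $\theta_\infty=p^*$ and $\rho_t\to0$. Suppose that $D_t<A_t$ at some sufficiently late time. By (18), condition (17) would then hold at a later time, and (21) would contradict $s_\infty=0$. So $A_t\le D_t$ for all large $t$. Then (7) gives $D_{t+1}\le(\nu+o(1))D_t$. Hence $Y_t$ decays geometrically, and by (6) so does $q_t$. ∎

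## Appendix E: Proof of Theorem 4

In this appendix, all constants are independent of $\eta$. We work in a small fixed tubular neighbourhood of $\mathcal K$. Put

$$x_t=\sqrt{f(\theta_t)},\quad s_t=\lambda(\pi(\theta_t))-\Lambda,\quad \Delta_t=\theta_{t+1}-\theta_t,\quad r_t=\sqrt{v_{t+1}/(1-\beta_2^{t+1})}.$$

Write $g=\nabla f(\theta_t)$. Nondegeneracy gives $x_t\asymp\|g\|\asymp\operatorname{dist}(\theta_t,\Gamma)$. The bounds on $x_t$ proved below keep the iterates in the neighbourhood while their projections stay in $\mathcal K$. The update reads

$$-g=\tfrac\Lambda2\Delta_t+r_t\odot\Delta_t/\eta.\tag{22}$$

**Step 1: one-step estimates.** The vector $r_t^2$ is an average of the squared gradients seen so far. The newest has weight at least $1-\beta_2$, and the one of age $j$ has weight at most $\beta_2^j$. Thus all steps are $O(\eta)$, and the gradient changes by $O(\eta)$ per step. Minkowski's inequality gives

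$$\sqrt{1-\beta_2}\,|g[i]|\le r_t[i]\le|g[i]|+C\eta .$$

Hence $|\Delta_t[i]|\asymp\min(|g[i]|,\eta)$ and $\|\Delta_t\|\asymp\min(x_t,\eta)$. In particular, $x_{t+1}\le C_1x_t$ for a constant $C_1$.

The largest coordinate of $g$ alone shows that $\sum_ir_t[i]\Delta_t[i]^2\ge c\,x_t\|\Delta_t\|^2$. Along the step, the top Hessian eigenvalue is at most $\Lambda+s_t+Cx_t$. By (22) and Taylor's theorem,

$$x_{t+1}^2-x_t^2\le\|\Delta_t\|^2\big(\tfrac12s_t+Cx_t-c\,x_t/\eta\big).$$

So there is a constant $B$ such that, for small $\eta$,

$$x_t\ge B\eta s_t\quad\Longrightarrow\quad x_{t+1}\le x_t-c\,\|\Delta_t\|^2/\eta.\tag{23}$$

The component of $g$ tangent to $\Gamma$ at $\pi(\theta_t)$ is $O(x_t^2)$, and $\lambda$ is Lipschitz. Projecting (22) onto that tangent space therefore gives

$$|s_{t+1}-s_t|\le Cx_t^2+Cx_t\|r_t\|/\eta\le Cx_t\|r_t\|/\eta.\tag{24}$$

**Step 2: approach to $\Gamma$.** Let $s^*=\lambda(p_0)-\Lambda$ and $B_1=\max(1,B\max_{\mathcal K}\lambda)$. While $x_t\ge B_1\eta$, (23) shows that each step lowers $x_t$ by at least $c\eta$. Each step has length at most $C\eta$, so the path length of this phase is at most $Cx_0$. For small $\delta$, we therefore have $s_t\ge s^*/2$ up to and including the first time $t_1$ at which $x_{t_1}<B_1\eta$.

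**Step 3: an invariant region.** We claim that, for $t\ge t_1$,

$$s_t>0,\qquad x_t\le B_2\eta s_t,\qquad \|r_t\|\le B_3\eta s_t.\tag{25}$$

Take $B_2=\max(2C_1B,\,2B_1/s^*)$. Then choose $B_3$ large, and finally $\eta_0$ small. The claim holds at $t_1$, because $\|r_{t_1}\|\le C\eta$.

Suppose it holds at time $t$. By (24),

$$|s_{t+1}-s_t|\le CB_3x_ts_t\le CB_2B_3\,\eta s_t^2.\tag{26}$$

In particular, $s_{t+1}=(1+O(\eta))s_t>0$.

If $x_t<B\eta s_t$, then $x_{t+1}\le C_1B\eta s_t\le B_2\eta s_{t+1}$. Otherwise (23) applies, with $\|\Delta_t\|\asymp x_t$ because $x_t=O(\eta)$. It gives $x_{t+1}\le x_t(1-c\,x_t/\eta)$, whereas $s_{t+1}\ge s_t(1-CB_3x_t)$. For small $\eta$, the ratio $x_t/s_t$ therefore does not increase. In both cases, the second bound in (25) holds at time $t+1$.

For the third bound, note that

$$\|r_{t+1}\|^2\le\beta_2\|r_t\|^2+Cx_{t+1}^2\le\big(\beta_2B_3^2(1+O(\eta))+CB_2^2\big)\eta^2s_{t+1}^2 .$$

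This is at most $B_3^2\eta^2s_{t+1}^2$ by the choice of $B_3$ and $\eta_0$. The claim follows.

Finally, (26) gives $1/s_{t+1}\le1/s_t+C\eta$ for $t\ge t_1$. Together with Step 2, this yields $1/s_t\le2/s^*+C\eta t$, which is the assertion. ∎
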